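\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\cmax}{C_{\max}}
\newcommand{\block}{\textit{block graph}}
\newcommand{\cliques}{\textit{cliques}}
\newcommand{\cut}{\textit{cut}}
\newcommand{\tc}{\textit{tc}}

\begin{document}

\title{A polynomial time approximation scheme for uniform machines\\ and block conflict graphs with few cut-vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization on uniform machines when jobs adjacent in a conflict graph must not share a machine. Furma\'nczyk, Pikies, Soko\l{}owska and Turowski gave a PTAS for block graphs with a bounded number of blocks, and an exact algorithm for unit time jobs and block graphs with a bounded number of cut-vertices.

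We show that a bound on the number of cut-vertices is by itself enough for a PTAS. For every fixed $k$ we give a deterministic PTAS for $Q|G=\block,\cut(G)\le k|\cmax$. The processing requirements, the speeds, and the numbers of blocks and machines are arbitrary. The case $k=0$ is scheduling with bag constraints, where the published schemes need identical machines or a fixed number of bags. The result extends to all conflict graphs with a twin cover of at most $k$ vertices. The degree of the polynomial depends on $k$ and on the accuracy. The problem is strongly NP-hard, so it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

A testing laboratory receives a long list of orders. Each order consists of several examinations, which must be carried out by different people. The examinations differ in length and the staff differ in pace. Most orders have nothing to do with one another, but a handful of examinations, say of a component used in many products, are shared between orders. How should the work be divided so that the last report is ready as early as possible?

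Formally, we are given a set $J$ of $n$ jobs, a set $M$ of $m$ machines and a \emph{conflict graph} $G$ with vertex set $J$. Job $j$ has a positive integer processing requirement, or \emph{size}, $p_j$. Machine $i$ has a positive integer speed $s_i$. A \emph{schedule} assigns the jobs to machines so that adjacent jobs go to different machines. The \emph{load} of a machine is the total size of its jobs. The \emph{makespan} $\cmax$ is the largest ratio of load to speed. In the three-field notation these \emph{uniform} machines are denoted by $Q$, identical machines by $P$, and unrelated machines by $R$.

In a \emph{block graph} every maximal $2$-connected subgraph is complete. Its maximal cliques are its \emph{blocks}, and a vertex lying in several blocks is a \emph{cut-vertex}. We write $\cut(G)$ for the number of cut-vertices. Block graphs with $\cut(G)=0$ are disjoint unions of cliques. This case is written $G=\cliques$ and is also known as scheduling with \emph{bag constraints}.

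A \emph{twin cover} of a graph $G$ is a vertex set $X$ such that every component of $G-X$ is a clique whose vertices have the same neighbors in $X$ \cite{ganian}. Let $\tc(G)$ be the least size of a twin cover. The cut-vertices of a block graph form a twin cover, so $\tc(G)\le\cut(G)$ for block graphs.

\section{Previous work and our results}

Hochbaum and Shmoys \cite{hs} gave a polynomial time approximation scheme (PTAS) for $Q||\cmax$. Approximation under conflict graphs was developed by Bodlaender, Jansen and Woeginger \cite{bjw}. Das and Wiese \cite{dw} found a PTAS for $P|G=\cliques|\cmax$, and Grage, Jansen and Klein \cite{gjk} improved it to an efficient scheme (EPTAS). Das and Wiese also showed that no constant ratio is possible on unrelated machines, unless NP has randomized quasi-polynomial time algorithms.

For uniform machines, Page and Solis-Oba \cite{ps} proved strong NP-hardness with two cliques. They gave a PTAS when both the number of cliques and the number of speeds are fixed. Furma\'nczyk, Pikies, Soko\l{}owska and Turowski \cite{fpst} removed the bound on the number of speeds and allowed any block graph with a fixed number of blocks. They also solved the problem exactly for unit time jobs and a fixed number of cut-vertices. We know of no published PTAS for uniform machines, arbitrary sizes and an unbounded number of cliques.

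We give such a scheme. For every fixed $k$, Theorem~\ref{thm:main} provides a deterministic PTAS for $Q|\tc(G)\le k|\cmax$. This problem contains $Q|G=\cliques|\cmax$ and both uniform machine problems solved in \cite{fpst}; see Table~\ref{tab}. The exponent of the running time is a very large function of $k$ and $1/\eps$, so the scheme is of theoretical interest only.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem} ($k$ fixed) & \textbf{Status} & \textbf{Reference}\\ \hline
$P|G=\cliques|\cmax$ & PTAS, EPTAS & \cite{dw,gjk}\\ \hline
$Q||\cmax$ & PTAS & \cite{hs}\\
$Q|G=\cliques|\cmax$, two cliques & strongly NP-hard & \cite{ps}\\
$Q|G=\cliques|\cmax$, $k$ cliques and $k$ speeds & PTAS & \cite{ps}\\
$Q|G=\block|\cmax$, $k$ blocks & PTAS & \cite{fpst}\\
$Q|G=\block,\cut(G)\le k,p_j=1|\cmax$ & polynomial & \cite{fpst}\\ \hline
$Q|G=\cliques|\cmax$ & \textbf{PTAS} & \textbf{Theorem~\ref{thm:main}}\\
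$Q|G=\block,\cut(G)\le k|\cmax$ & \textbf{PTAS} & \textbf{Theorem~\ref{thm:main}}\\
$Q|\tc(G)\le k|\cmax$ & \textbf{PTAS} & \textbf{Theorem~\ref{thm:main}}\\ \hline
\end{tabular}
\caption{Earlier results and, in bold, the new ones.}\label{tab}
\end{table}

The scheme of \cite{fpst} visits the machines from the slowest to the fastest and remembers, for each block, how many jobs of each relevant size remain. With many blocks there are exponentially many such states. We avoid them in two steps.

In Section~\ref{sec:layout} we suppose that we know how many large jobs of each clique and size go to each kind of machine. We show that the other jobs can be added if polynomially many inequalities hold. Each inequality is a sum of convex terms, and each term involves only large jobs of comparable sizes.

In Section~\ref{sec:cliques} we find these numbers. A dynamic program records constantly many cliques for each size, together with a bound on each convex term. The bounds needed at one size take $O(\log n)$ bits in total. The remaining cliques are handled separately in overlapping windows of sizes. Two consecutive windows may treat these cliques in entirely different ways, and the central step is to merge their solutions (Lemmas~\ref{lem:hybrid} and~\ref{lem:merge}). Section~\ref{sec:cut} derives the PTAS.

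Several ideas are borrowed. Guessing the makespan and passing through the sizes in order follow \cite{hs,fpst}. Singling out constantly many cliques is an idea of \cite{dw,gjk}. Our treatment of small jobs combines the greedy algorithm of Edmonds \cite{edmonds}, the forest rounding of Lenstra, Shmoys and Tardos \cite{lst}, the sorted rows of Shmoys and Tardos \cite{st}, and edge coloring, which serves a similar purpose in \cite{ch}. We use averaging over cuts in the manner of Baker \cite{baker}. Lemma~\ref{lem:graver} is a form of the bounded Graver complexity behind $N$-fold integer programming \cite{ss,dhow}. Inequality~\eqref{eq:super} adapts a known property of separable convex functions \cite{msw}.

\section{Uniform machines, given layout of large jobs}\label{sec:layout}

Most of the work concerns the following packing problem. Each machine $i$ has a rational \emph{capacity} $c_i\ge0$. The jobs have positive integer sizes and are partitioned into cliques. Each clique $B$ has a set $M(B)$ of \emph{permitted} machines. A machine is \emph{ordinary} if it is permitted for every clique, and at most $k$ machines are not ordinary. A \emph{packing} sends the jobs of every clique $B$ to distinct machines of $M(B)$. It is \emph{exact} if no load exceeds the capacity.

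We fix $k$ and $\eps$, where $1/\eps\ge100$ is an integer. Constants hidden in $O(\cdot)$ depend only on $k$ and $\eps$. We assume $n\ge2$, write $x^+=\max\{x,0\}$, and denote the total capacity of a machine set $S$ by $\cp(S)$.

\subsection{Levels and layouts}

Let $\rho=1+\eps$. Delete the machines of capacity below $1$; we may assume that some machine remains. Round sizes down and capacities up to powers of $\rho$. An exact packing remains exact. Until Theorem~\ref{thm:pack} we work with the rounded instance.

A job of size $\rho^r$, or a machine of capacity $\rho^r$, has \emph{level} $r$. All levels lie in $[0,\Lambda]$, where $\Lambda$ is polynomial in the input length. Intervals of levels consist of integers. Put $w_0=1$ and $w_\theta=\rho^\theta-\rho^{\theta-1}$ for $\theta\ge1$. The total size of a set of jobs equals
\begin{equation}\label{eq:layers}
\sum_{\theta\ge0}w_\theta\cdot(\text{the number of its jobs of level at least }\theta).
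\end{equation}

Let $H$ be the least integer with $\rho^H\ge1/\eps$, and let $h=\lceil\rho^H\rceil$. On a machine of level $t$, a job of level $r$ is \emph{small} if $r\le t-H$ and \emph{large} if $t-H<r\le t$. A small job takes at most an $\eps$ fraction of the capacity, and at most $h$ large jobs fit. The machine is \emph{$\theta$-open} if $t\ge\theta+H$, that is, if jobs of level $\theta$ are small on it.

A \emph{class} is either the set of all ordinary machines of one level or a single non-ordinary machine. A \emph{configuration} for level $t$ gives a number $\kappa_r$ of jobs for each level $r$ that is large on $t$, with $\sum_r\kappa_r\rho^r\le\rho^t$. A \emph{group} $g$ is a class together with a configuration $\kappa(g)$ for its level. There are at most $g_0=O(1)$ groups of each level.

We will choose integers $\mu_g\ge0$ whose sum over the groups of a class is the size of that class. We then regard $g$ as a set of $\mu_g$ machines, so that the groups partition $M$. For each clique $B$, group $g$ and level $r$ that is large on $g$, a nonnegative integer variable $z_{B,r,g}$ counts the jobs of $B$ of level $r$ placed in $g$. We call $r$ the \emph{level of the variable}.

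For a union $S$ of groups and $0\le\theta\le\theta'$, define:
\begin{itemize}
\item $N_B(\theta)$, the number of jobs of $B$ of level at least $\theta$;
\item $a_B^S(\theta)$, the number of $\theta$-open machines in $S\cap M(B)$;
\item $Z_B^S(\theta,\theta')$, the sum of $z_{B,r,g}$ over $r\ge\theta$ and the groups $g$ of $S$ that are not $\theta'$-open;
\item $\Delta_B(\theta)=a_B^M(\theta)-N_B(\theta)+Z_B^M(\theta,\theta)$.
\end{itemize}
The pair $(\mu,z)$ is a \emph{layout} if the following hold for all indices.
\begin{itemize}
\item[(L1)] $\sum_Bz_{B,r,g}=\mu_g\kappa_r(g)$.
\item[(L2)] $\sum_gz_{B,r,g}\le N_B(r)-N_B(r+1)$, and $z_{B,r,g}=0$ if the class of $g$ is not permitted for $B$.
\item[(L3)] $\sum_rz_{B,r,g}\le\mu_g$.
\item[(L4)] $\Delta_B(\theta)\ge0$.
\end{itemize}
An exact packing defines a layout through its large jobs. In that layout $\Delta_B(\theta)$ is the number of $\theta$-open machines of $M(B)$ that carry no job of $B$ of level at least $\theta$. This suggests the following lower bounds on the number of jobs and on the load that $S$ must receive:
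\begin{equation}\label{eq:phi}
\varphi_B^S(\theta)=\max_{\theta\le\theta'\le\theta+H}\Bigl[Z_B^S(\theta,\theta')+\bigl(a_B^S(\theta')-\Delta_B(\theta')\bigr)^+\Bigr],
\qquad
\Phi(S)=\sum_{\theta=0}^{\Lambda}w_\theta\sum_B\varphi_B^S(\theta).
\end{equation}
The term $\varphi_B^S(\theta)$ is nondecreasing in $S$. As a function of $z$, it is a maximum of affine functions with coefficients in $\{-1,0,1\}$. It involves only variables $z_{B,r,g}$ for which both $r$ and the level of $g$ lie in $[\theta,\theta+2H)$.

\subsection{Adding the small jobs}

Consider a set $B'$ of jobs and a set $M'\subseteq M$. An injection from $B'$ to $M'$ is \emph{valid} if every job is small on its machine. Given an ordering of $M$, the \emph{greedy rule} takes the jobs by non-increasing size. It puts each job on the last unused machine of $M'$ on which the job is small. Let $e(S,\theta)$ be the number of jobs of $B'$ of level at least $\theta$, minus the number of $\theta$-open machines in $M'\setminus S$.

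\begin{lemma}\label{lem:greedy}
Suppose that $e(\emptyset,\theta)\le0$ for all $\theta$. Then the greedy rule gives a valid injection. On every prefix $S$ of the ordering it puts exactly $\max_{\theta'\ge\theta}e(S,\theta')^+$ jobs of level at least $\theta$. Its load on this prefix is the least load $f(S)$ that a valid injection can put on $S$. The function $f$ is supermodular.
\end{lemma}

\begin{proof}
When a job of level $\theta$ is considered, the assumption leaves a $\theta$-open machine unused. So the rule never gets stuck.

Every valid injection puts at least $e(S,\theta')$ jobs of level at least $\theta'$ on $S$. Suppose that the greedy rule puts some job of level at least $\theta$ on $S$, and let $\theta'$ be the level of the last such job. At that moment all $\theta'$-open machines of $M'\setminus S$ were taken by jobs of level at least $\theta'$. Hence exactly $e(S,\theta')$ jobs of level at least $\theta$ end up on $S$. This proves the formula, and minimality follows from \eqref{eq:layers}.

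For two sets $S,S'$, take an ordering with prefixes $S\cap S'$ and $S\cup S'$. Then $f(S\cap S')+f(S\cup S')$ is the sum of the greedy loads of $S$ and $S'$, which is at least $f(S)+f(S')$.
\end{proof}

Now fix a layout. For each clique $B$, select the large jobs prescribed by $z$ and put them \emph{provisionally} on distinct machines of their groups, ignoring capacities. This is possible by (L2) and (L3). Let $B'$ be the other jobs of $B$, and let $M'$ be the machines of $M(B)$ not yet used by $B$. A large job on a $\theta$-open machine has level above $\theta$, so $e(\emptyset,\theta)=-\Delta_B(\theta)\le0$. Thus Lemma~\ref{lem:greedy} applies. Denote its function by $f_B$.

\begin{lemma}\label{lem:prefix}
Let $S$ be a union of groups. Complete every clique by the greedy rule, for an ordering with prefix $S$. Then the total load of $S$ is at most $\Phi(S)/(1-\eps)$. Moreover, $\varphi_B^S(\theta)\le|B|$ for all $B$ and $\theta$.
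\end{lemma}

\begin{proof}
Fix $B$, drop the indices $B$ and $S$, and let $\nu(\theta)$ count the jobs of $B$ of level at least $\theta$ on $S$. Let $\theta'\ge\theta$, and suppose that $x$ provisional jobs of $B$ lie on $\theta'$-open machines of $S$. Then $S$ has $Z(\theta,\theta')+x$ provisional jobs of $B$ of level at least $\theta$, and $e(S,\theta')=a(\theta')-x-\Delta(\theta')$. For large $\theta'$ we have $x=0$. Lemma~\ref{lem:greedy} therefore gives
\[
\nu(\theta)=\max_{\theta'\ge\theta}\bigl[Z(\theta,\theta')+(a(\theta')-\Delta(\theta'))^+\bigr].
\]
In particular $\varphi(\theta)\le\nu(\theta)\le|B|$. For $\theta'>\theta+H$ we have $Z(\theta,\theta')\le Z(\theta,\theta+H)+Z(\theta+H,\theta')$. Hence $\nu(\theta)\le\varphi(\theta)+\nu(\theta+H)$.

Multiply by $w_\theta$ and sum over $\theta$ and $B$. The left side becomes the load $\ell$ of $S$. A job of level $r$ contributes at most $\rho^{r-H}\le\eps\rho^r$ to the last term. So $\ell\le\Phi(S)+\eps\ell$.
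\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that a layout satisfies $\Phi(S)\le(1+46\eps)\cp(S)$ for every union $S$ of groups. Then a packing with loads at most $(1+50\eps)c_i$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $\beta=1+48\eps\ge(1+46\eps)/(1-\eps)$. Let $P_B$ be the polytope of vectors $y_B\in\mathbb R^M$ with $y_B(S)\ge f_B(S)$ for all $S\subseteq M$ and $y_B(M)=f_B(M)$. It contains the load vector of every valid injection of $B'$, and its points are nonnegative. Let $\mathcal P$ consist of the tuples $(y_B)_B\in\prod_BP_B$ such that, for every group $g$, the provisional load of $g$ plus $\sum_By_B(g)$ is at most $\beta\cp(g)$.

\emph{The polytope $\mathcal P$ is nonempty.} Otherwise some nonnegative combination of the group inequalities is violated on all of $\prod_BP_B$. Order the groups by non-increasing multiplier and apply the greedy rule to each clique. The vector of multipliers is a nonnegative combination of indicator vectors of prefixes. By Lemma~\ref{lem:prefix} each such prefix $S$ has load at most $\beta\cp(S)$, a contradiction.

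\emph{Rounding.} Submodular functions can be minimized in polynomial time, and a polynomial time separation oracle for a rational polytope yields a vertex in polynomial time \cite{gls}. So we can find a vertex $(y_B)_B$ of $\mathcal P$. Call $S$ \emph{tight} for $B$ if $y_B(S)=f_B(S)$. By supermodularity, the tight sets are closed under union and intersection. The \emph{atoms} of $B$ are the maximal machine sets that no tight set splits. They are the consecutive differences in a maximal chain of tight sets. Such a chain can again be found by submodular minimization.

Form a bipartite graph whose nodes are the machines and the atoms of all cliques, joining each atom to its members. This graph is a forest. Indeed, on a cycle we could move a small amount of $y_B$ inside each atom from one of its two neighbors on the cycle to the other. In either direction around the cycle this preserves all tight sets and the total on every machine. That is impossible at a vertex.

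Root each tree at a machine. For each clique $B$, order $M$ along its chain, putting the parent of each atom first within that atom, and apply the greedy rule. Suppose that $i$ is the parent of the atom that follows the tight set $S$. Then $i$ receives from $B'$ the load
\[
f_B(S\cup\{i\})-f_B(S)\le y_B(S\cup\{i\})-y_B(S)=y_B(\{i\}).
\]
A machine is the parent of all atoms containing it except at most one. From that one clique it receives at most one small job. Hence every group $g$ now has load at most $(\beta+\eps)\cp(g)$.

\emph{Balancing.} Consider a nonempty group $g$. By (L1), its large jobs can be split into rows of $\mu_g$ jobs of equal size. Sort its small jobs by non-increasing size and cut them into rows of $\mu_g$, the last row possibly shorter. View each job as an edge between its row and its clique. This bipartite multigraph has maximum degree at most $\mu_g$. By K\H{o}nig's theorem it has a proper edge coloring with $\mu_g$ colors, which can be found in polynomial time.

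Use the colors as the machines of $g$. These machines lie in one class, so permissions are respected. Each machine gets at most one job from each clique and each row. A job from a small row other than the first is no larger than the average of the preceding row. So every load exceeds the average load of $g$ by at most one small job, and is at most $(\beta+2\eps)c_i$.
\end{proof}

\subsection{Reducing the number of conditions}

We replace the sets $S$ by polynomially many \emph{tests}, whose list does not depend on the layout. Put
\[
D=(1/\eps+2)(3H+1),\qquad D'=D+k+2,\qquad \eta=\eps/D',\qquad L=2/\eta+2D'+1.
\]
A \emph{scale} is a power of two $V$ with $1\le V<2\cp(M)$. Let
\[
\Theta_V=\{\theta\in[0,\Lambda]:\eps V/n<\rho^\theta\le2V\}.
\]
For each scale, cut $[0,\Lambda]$ from left to right into \emph{cells}. The next cell is the longest interval whose machines have total capacity at most $\eta V$. If its first level already exceeds this bound, the cell is that single level. Any two consecutive cells have total capacity above $\eta V$.

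A \emph{test} $T$ of scale $V$ chooses at most $L$ consecutive cells. It gives each class $A$ a set $\mathcal G_A$ of its groups and a \emph{quota} $x_A$, as follows. Here $c_A$ is the capacity of one machine of $A$.
\begin{itemize}
\item If $A$ lies outside the chosen cells, then $\mathcal G_A=\emptyset$ and $x_A=0$.
\item If $A$ lies in a chosen cell with several levels, then $\mathcal G_A$ contains all its groups and $x_A=|A|$.
\item If $A$ lies in a chosen cell with one level, then the test chooses $\mathcal G_A$ and $j\in\{0,\dots,1/\eta\}$ freely, and $x_A=\min\{|A|,\lfloor j\eta V/c_A\rfloor\}$.
\end{itemize}
We require that $\cp(T):=\sum_Ax_Ac_A\le2V$. The \emph{range} $\Theta_T$ is the interval of those $\theta\in\Theta_V$ that lie in the chosen cells. For given $V$ and $\theta$, only $O(1)$ tests of scale $V$ have $\theta$ in their range.

Given $\mu$, let $S_T$ be the union of the groups in $\mathcal G_A$, taken over the classes with $\sum_{g\in\mathcal G_A}\mu_g\le x_A$. Let $a_B^T(\theta)$ be the total quota of the $\theta$-open classes permitted for $B$. This number does not depend on $\mu$, which is the purpose of the quotas. Define $\varphi_B^T(\theta)$ as in \eqref{eq:phi}, using $Z_B^{S_T}$ and $a_B^T$. Finally, let $\Phi(T)=\sum_{\theta\in\Theta_T}w_\theta\sum_B\varphi_B^T(\theta)$.

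\begin{lemma}\label{lem:necessary}
The layout of an exact packing satisfies $\Phi(T)\le\cp(T)$ for every test $T$.
\end{lemma}

\begin{proof}
Extend $S_T$ to a set $S^+$ with exactly $x_A$ machines in each class $A$. It has $a_B^T(\theta')$ machines that are $\theta'$-open and permitted for $B$. All but at most $\Delta_B(\theta')$ of them carry a job of $B$ of level at least $\theta'$. Its other machines carry at least $Z_B^{S_T}(\theta,\theta')$ jobs of $B$ of level at least $\theta$. By \eqref{eq:layers}, $\Phi(T)$ is at most the load of $S^+$, and hence at most $\cp(T)$.
\end{proof}

\begin{lemma}\label{lem:tests}
Suppose that a layout satisfies $\Phi(T)\le\cp(T)+18\eps V$ for every scale $V$ and every test $T$ of scale $V$. Then $\Phi(S)\le(1+46\eps)\cp(S)$ for every union $S$ of groups.
\end{lemma}

\begin{proof}
A \emph{hole} of $S$ is a level with an ordinary machine outside $S$. For an interval $I\subseteq[0,\Lambda]$, let $\Phi_I(S)$ be the part of $\Phi(S)$ with $\theta\in I$.

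\emph{Few holes.} Suppose that $I$ contains the levels of all machines of $S$ and at most $D$ holes. We claim that
\begin{equation}\label{eq:few}
\Phi_I(S)\le(1+40\eps)\cp(S).
\end{equation}
For $S=\emptyset$ this follows from (L4). Otherwise take the scale $V$ with $V/2<\cp(S)\le V$. Call a cell meeting $I$ \emph{bad} if it is not contained in $I$, or contains a hole, or contains a non-ordinary machine. There are at most $D'$ bad cells. All machines of the other cells meeting $I$ belong to $S$. These other cells form at most $D'+1$ runs, which contain fewer than $1/\eta$ disjoint consecutive pairs. So at most $L$ cells meet $I$.

Choose these cells for a test $T$. For a class $A$ in a one-level cell, let $\mathcal G_A$ be its groups in $S$, and take $j=\lceil\cp(A\cap S)/(\eta V)\rceil$. The quotas exceed the true numbers of machines only in bad cells, by capacity at most $\eta V$ per cell. Thus $\cp(T)\le\cp(S)+\eps V\le2V$. Also $S_T\supseteq S$ and $\varphi_B^T\ge\varphi_B^S$.

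The terms of $\Phi_I(S)$ with $\rho^\theta>2V$ vanish by (L4). Those with $\rho^\theta\le\eps V/n$ add up to at most $\eps V$, by Lemma~\ref{lem:prefix}. Hence $\Phi_I(S)\le\cp(S)+20\eps V$, which gives \eqref{eq:few}.

\emph{Cutting at a hole.} Let $S$ maximize $\Phi(S)-(1+46\eps)\cp(S)$ over unions of groups. It suffices to show that this maximum is not positive. Call $(B,\theta)$ \emph{active} if the maximum defining $\varphi_B^S(\theta)$ is attained at some $\theta'$ with $a_B^S(\theta')>\Delta_B(\theta')$.

Let $t$ be a hole, and let $g$ be a nonempty group of ordinary machines of level $t$ outside $S$. Adding $g$ to $S$ raises every active term with $\theta\le t-2H$ by at least $\mu_g$, and it lowers no term. By the choice of $S$, it raises $\Phi$ by at most $2\mu_g\rho^t$. So the active pairs with $\theta\le t-2H$ have total weight $\sum w_\theta\le2\rho^t$.

Now remove from $S$ all machines of level above $t+H$, say $x$ of them. For $\theta\le t-2H$, an active term falls by at most $x$ and an inactive term does not fall. These terms therefore lose at most $2\rho^t$ per removed machine.

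\emph{Choosing the cuts.} Let $t_1$ be the least hole, and let $t_{l+1}$ be the least hole above $t_l+3H$, for as long as these exist. The intervals $(t_l-2H,t_l+H]$ are disjoint. For some residue of $l$ modulo $1/\eps$, they contain at most an $\eps$ fraction of $\cp(S)$. Let $\tau_1<\dots<\tau_q$ be the holes $t_l$ with that residue, where $q=0$ is allowed. Put $\tau_0=-\infty$ and $\tau_{q+1}=\infty$. For $0\le j\le q$ define, within $[0,\Lambda]$,
\[
I_j=(\tau_j-2H,\ \tau_{j+1}-2H],\qquad I_j^+=(\tau_j-2H,\ \tau_{j+1}+H].
\]
Let $S_j$ consist of the machines of $S$ with level in $I_j^+$. Then $\sum_j\cp(S_j)\le(1+\eps)\cp(S)$. Every hole of $S$ lies in an interval $[t_l,t_l+3H]$, and $I_j^+$ meets at most $1/\eps+2$ of them. So \eqref{eq:few} applies to $S_j$ and $I_j^+$.

Machines of level below $\theta$ do not affect the terms at $\theta$. Hence $\Phi_{I_j}(S)$ exceeds $\Phi_{I_j}(S_j)$ by at most $2\rho^{\tau_{j+1}}$ for each machine of $S$ of level above $\tau_{j+1}+H$. Over all $j$, a machine of level $t$ is charged at most $2\rho^{t-H}/(1-\rho^{-3H})\le4\eps\rho^t$. The intervals $I_j$ partition $[0,\Lambda]$, so
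\[
\Phi(S)\le\bigl((1+40\eps)(1+\eps)+4\eps\bigr)\cp(S)\le(1+46\eps)\cp(S).\qedhere
\]
\end{proof}

\section{Uniform machines, arbitrary number of cliques}\label{sec:cliques}

It remains to find a layout that satisfies the assumption of Lemma~\ref{lem:tests}.

\subsection{Systems with few variables per clique}

Fix a dimension $d$. A linear form on $\mathbb Z^d$ is \emph{simple} if its coefficients lie in $\{-2,\dots,2\}$. A \emph{$d$-system} has a vector of variables $z_B\in\mathbb Z_{\ge0}^d$ for each clique $B$. Its \emph{hard constraints} are one equation $\sum_Bz_B=v$, for a given vector $v$, and any number of upper and lower bounds on values $\ell(z_B)$ with $\ell$ simple. A \emph{solution} is a vector $z=(z_B)_B$ that satisfies them.

The system also has \emph{soft functions} $F(z)=\sum_BF_B(z_B)$. Each $F_B$ is nonnegative on $\mathbb Z_{\ge0}^d$ and is a maximum of affine functions with coefficients in $\{-1,0,1\}$ and arbitrary constant terms. Each soft function has a \emph{budget} $b_F\ge0$ and an \emph{allowance} $\alpha_F\ge0$.

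\begin{lemma}\label{lem:graver}
There is a positive integer $\Gamma(d)$ with the following property. For any two solutions $x,y$ of a $d$-system, $y-x$ is a sum of nonzero integer vectors $\gamma$, called \emph{pieces}, such that
\begin{enumerate}
\item $\|\gamma\|_1\le\Gamma(d)$ and $\sum_B\gamma_B=0$;
\item for each $B$ and each simple $\ell$, the value $\ell(\gamma_B)$ is zero or has the sign of $\ell(y_B-x_B)$.
\end{enumerate}
Consequently, adding any subfamily of the pieces to $x$ gives a solution $z$ in which each $\ell(z_B)$ lies between $\ell(x_B)$ and $\ell(y_B)$.
\end{lemma}

\begin{proof}
Gordan's lemma states that the integer points of a rational polyhedral cone are the nonnegative integer combinations of finitely many of them \cite{schrijver}. For each $B$, the second condition defines such a cone in $\mathbb R^d$. Only finitely many cones can arise in dimension $d$. Let $\mathcal A$ be the union of their generating sets.

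Write each $y_B-x_B$ as a sum of generators of its cone. Let $n_u$ count the uses of $u\in\mathcal A$ over all $B$. Then $(n_u)$ is a nonnegative integer solution of $\sum_un_uu=0$. By Gordan's lemma again, it is a sum of solutions from a finite set depending only on $d$. Collect the generators into pieces accordingly, and discard any zero pieces.
\end{proof}

The coordinates are simple forms. So on any set of coordinates, the $\ell_1$-norms of the pieces add up to that of $y-x$.

\begin{lemma}\label{lem:solver}
Fix $d$. Consider $d$-systems with positive allowances satisfying $\sum_F1/\alpha_F\le\eps/(3\Gamma(d))$. There is an algorithm, polynomial in the size of the system and in $\|v\|_1$, that either fails or returns a solution $x$ with
\[
F(x)\le(1+\eps)b_F+\alpha_F\qquad\text{for all }F.
\]
It does not fail if there is a nonempty finite list of solutions over which each $F$ has average at most $b_F$.
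\end{lemma}

\begin{proof}
Find some solution $x$ by dynamic programming over the cliques, with the partial sum of the vectors $z_B$ as the state. Fail if there is none. Put $\Gamma=\Gamma(d)$, $t_F=\eps b_F+\alpha_F$, $e_F=(F(x)-b_F)^+$ and $\Psi(x)=\sum_F(e_F/t_F)^2$.

While $\Psi(x)>1$, try all solutions within $\ell_1$-distance $\Gamma$ of $x$. Move to one that lowers $\Psi$ by at least $\Psi(x)/(2\|v\|_1+1)$, and fail if there is none. This takes polynomial time, and $\Psi(x)\le1$ gives the required bounds. We show that a move exists whenever the list does.

Let $y$ be on the list, with pieces $\gamma^1,\dots,\gamma^q$ of $y-x$. Then $q\le2\|v\|_1$. Put $x^j=x+\gamma^1+\dots+\gamma^j$ and $\delta_{F,j}=F(x^j)-F(x^{j-1})$. Clearly $|\delta_{F,j}|\le\Gamma$ and $\sum_j\delta_{F,j}=F(y)-F(x)$. We need two more facts:
\begin{align}
F(x+\gamma^j)-F(x)&\le\delta_{F,j},\label{eq:super}\\
\textstyle\sum_j|\delta_{F,j}|&\le F(x)+F(y).\label{eq:variation}
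\end{align}
It suffices to prove them for each $F_B$.

For \eqref{eq:super}, put $u=\gamma_B^j$ and $u'=x_B^{j-1}-x_B$. Let the affine functions $f$ and $f'$ attain the maximum in $F_B$ at $x_B+u$ and $x_B+u'$, respectively. The linear part $\ell$ of $f-f'$ is simple, so $\ell(u')\ge0$ or $\ell(u)\le0$. We have
\begin{align*}
f(x_B+u+u')+f'(x_B)&=F_B(x_B+u)+F_B(x_B+u')+\ell(u'),\\
f'(x_B+u+u')+f(x_B)&=F_B(x_B+u)+F_B(x_B+u')-\ell(u).
\end{align*}
Both left sides are at most $F_B(x_B+u+u')+F_B(x_B)$, and \eqref{eq:super} follows.

For \eqref{eq:variation}, each affine function in $F_B$ is monotone along $x^0,\dots,x^q$. Their maximum is therefore first non-increasing and then non-decreasing. It is nonnegative, so its total variation is at most the sum of its end values.

These facts give
\[
\sum_j\bigl(\Psi(x+\gamma^j)-\Psi(x)\bigr)\le\sum_F\frac{2e_F\bigl(F(y)-F(x)\bigr)+\Gamma\bigl(F(x)+F(y)\bigr)}{t_F^2}.
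\]
Average over the list, and use $\Gamma e_F\le(e_F^2+\Gamma^2)/2$ and $t_F^2\ge\max\{4\eps b_F\alpha_F,\alpha_F^2\}$. The average of the right side is at most
\[
\sum_F\frac{-2e_F^2+\Gamma(2b_F+e_F)}{t_F^2}
\le-\frac32\Psi(x)+\sum_F\Bigl(\frac{\Gamma}{2\eps\alpha_F}+\frac{\Gamma^2}{2\alpha_F^2}\Bigr)
\le-\frac32\Psi(x)+\frac12<-\Psi(x).
\]
So for some $y$, one of its at most $2\|v\|_1$ pieces gives the required move.
\end{proof}

\subsection{Encoding the budgets}

For each test $T$ and each $\theta\in\Theta_T$ we will guess a bound $b_{T,\theta}$ on $\sum_B\varphi_B^T(\theta)$. One level can lie in the ranges of order $\log n$ tests. We can therefore afford only a constant number of bits per test on average.

Let $m_\theta$ count the machines with level in $[\theta,\theta+2H)$, and put $U_\theta=hm_\theta w_\theta$. Let $F^0_{T,\theta}$ be the value of $\sum_B\varphi_B^T(\theta)$ at $z=0$, which does not depend on $\mu$. By (L1), in every layout this sum differs from $F^0_{T,\theta}$ by at most $hm_\theta$.

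For a test $T$ of scale $V$, let $R_T$ be the least positive integer with
\[
\sum_{\theta\in\Theta_T}\min\{U_\theta,V/R_T\}\le\eps V.
\]
We call the budgets of $T$ \emph{admissible} if
\begin{itemize}
\item $b_{T,\theta}=F^0_{T,\theta}+hm_\theta$ whenever $U_\theta\le V/R_T$;
\item $w_\theta b_{T,\theta}$ is a nonnegative integer multiple of $V/R_T$ for every other $\theta\in\Theta_T$;
\item $\sum_{\theta\in\Theta_T}w_\theta b_{T,\theta}\le\cp(T)+2\eps V$.
\end{itemize}
The last sum is at most $3V$. So each $b_{T,\theta}$, and each running total $\sum_{\theta'\le\theta}w_{\theta'}b_{T,\theta'}$, has at most $3R_T+1$ possible values.

\begin{lemma}\label{lem:budgets}
For the layout of an exact packing there are admissible budgets with $b_{T,\theta}\ge\sum_B\varphi_B^T(\theta)$. Moreover, every level $\theta_0$ satisfies $\prod_{T:\,\theta_0\in\Theta_T}(3R_T+1)=n^{O(1)}$.
\end{lemma}

\begin{proof}
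Take the prescribed budget in the first case and round up in the second. After multiplication by $w_\theta$, the excess is at most $2\min\{U_\theta,V/R_T\}$. Lemma~\ref{lem:necessary} now gives the first claim.

For the second, fix a test $T$ of scale $V$. If $U_\theta>V$, then some level in $[\theta,\theta+2H)$ has total capacity above $V/(2Hh)$. Each cell has at most $2Hh$ such levels. For all but at most $2H$ values $\theta\in\Theta_T$, the interval $[\theta,\theta+2H)$ lies within the chosen cells. So only $O(1)$ values $\theta\in\Theta_T$ have $U_\theta>V$. Put
\[
\xi_V=\sum_{\theta\in\Theta_V:\ U_\theta\le V}\sqrt{U_\theta/V}.
\]
Since $\min\{x,y\}\le\sqrt{xy}$, we have $\sum_{\theta\in\Theta_T}\min\{U_\theta/V,1/R\}\le O(1)/R+\xi_V/\sqrt R$ for every $R$. Thus $R_T=O(1+\xi_V^2)$ and $\log(3R_T+1)=O(1+\xi_V)$.

There are $O(\log n)$ scales $V$ with $\theta_0\in\Theta_V$, each with $O(1)$ relevant tests. Their sets $\Theta_V$ together contain $O(\log n)$ levels. The scales are powers of two, so one level contributes less than $4$ to $\sum_V\xi_V$. Hence the logarithm of the product is $O(\log n)$.
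\end{proof}

\subsection{Sketches and windows}

We now fix the remaining constants, each depending only on earlier ones. A clique has at most $Hg_0$ variables of each level. Put
\[
\Gamma_0=\Gamma(4H^2g_0),\qquad K_0=8h\Gamma_0/\eps,\qquad W=8HK_0,\qquad\Gamma_1=\Gamma(2WHg_0).
\]
Let $K_1\ge\rho^{7H}$ be an integer. For a test $T$ of scale $V$ and $\theta\in\Theta_T$, call $(T,\theta)$ \emph{rigid} if $2V\le K_1\rho^\theta$. Put $\alpha_{T,\theta}=0$ for rigid pairs and $\alpha_{T,\theta}=\lceil\sqrt{V/\rho^\theta}\rceil$ for the others. We take $K_1$ so large that, for every $T$ and every $\theta$ respectively,
\begin{equation}\label{eq:allow}
\sum_{\theta\in\Theta_T}w_\theta\alpha_{T,\theta}\le\eps V,
\qquad
\sum_{T:\ (T,\theta)\text{ not rigid}}\frac1{\alpha_{T,\theta}}\le\frac{\eps}{12W\Gamma_1}.
\end{equation}
This is possible because the sums are bounded by geometric series. They are $O(V/\sqrt{K_1})$ and $O(1/\sqrt{K_1})$, with constants independent of $K_1$. Finally, put
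\[
K_2=\max\{4K_1,\ 4k,\ H,\ 240W\Gamma_1/\eps\},\qquad K_3=(hg_0+K_1)K_2.
\]

Let $\sigma(\theta)$ count the $\theta$-open machines of capacity at most $K_1\rho^\theta$. Let $\sigma_B(\theta)$ count those among them that are permitted for $B$. Call $\theta$ \emph{dense} if $\sigma(\theta)\ge K_2$, and \emph{sparse} otherwise. Put $\lambda_B(\theta)=\sigma(\theta)/4$ for dense $\theta$ and $\lambda_B(\theta)=\sigma_B(\theta)$ for sparse $\theta$. In an exact packing, all but constantly many cliques have $\Delta_B(\theta)\ge\lambda_B(\theta)$, as we show below. We will record the exceptions.

A \emph{sketch} consists of
\begin{itemize}
\item the numbers $\mu_g$;
\item for each $\theta\in[0,\Lambda]$, a set $E_\theta$ of at most $K_3$ cliques (we put $E_\theta=\emptyset$ for other $\theta$);
\item a value in $\{0,\dots,n\}$ for each \emph{fixed} variable, where $z_{B,r,g}$ is fixed if $B\in E_\theta$ for some $\theta$ with $|\theta-r|<2H$;
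\item admissible budgets for all tests.
\end{itemize}
A sketch imposes hard constraints on $z$. They are (L1), (L2), the values of the fixed variables, and the following.
\begin{itemize}
\item[(C1)] Let $g$ be a group of level $t$. If $B\in E_t$, then (L3) holds. If $B\notin E_t$, then $z_{B,r,g}\le\mu_g/K_2$ for each $r$.
\item[(C2)] Let $\theta\in[0,\Lambda]$. If $B\in E_\theta$, then $\Delta_B(\theta)\ge0$. If $B\notin E_\theta$ and $\theta$ is sparse, then $\Delta_B(\theta)\ge\sigma_B(\theta)$.
\end{itemize}
It also defines soft functions. Each has a third parameter $\omega$, which will measure the cost of merging.
\begin{itemize}
\item[(F1)] For dense $\theta$, let $F_\theta=\sum_{B\notin E_\theta}(\sigma(\theta)/2-\Delta_B(\theta))^+$. Its budget is $0$, its allowance is $\sigma(\theta)/20$, and $\omega=\sigma(\theta)$.
\item[(F2)] For a test $T$ and $\theta\in\Theta_T$, let $F_{T,\theta}=\sum_B\psi_B^T(\theta)$. Here $\psi_B^T(\theta)$ is $\varphi_B^T(\theta)$ with the summand $(a_B^T(\theta')-\Delta_B(\theta'))^+$ omitted whenever $B\notin E_{\theta'}$ and $a_B^T(\theta')\le\lambda_B(\theta')$. Its budget is $b_{T,\theta}$, its allowance is $\alpha_{T,\theta}$, and $\omega$ is the total quota of the $\theta$-open classes.
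\end{itemize}

We give each constraint and soft function a \emph{span}, an interval containing the levels of all its variables. The span is $[\theta,\theta+2H)$ for (C2), (F1) and (F2). It is $(t-H,t]$ for the first case of (C1). Every other constraint involves one level $r$ and has span $\{r\}$. The \emph{system on} an interval $I$ consists of the variables with level in $I$, and of the constraints and soft functions whose spans lie in $I$. After padding with variables forced to zero, it is a $d$-system for any $d\ge|I|Hg_0$. Its equation is (L1).

Say that $B$ is \emph{recorded near $\theta$} if $B\in E_{\theta'}$ for some $\theta'\in[\theta,\theta+2H)$. In that case all variables of $\psi_B^T(\theta)$ are fixed.

\begin{lemma}\label{lem:rigid}
If $(T,\theta)$ is rigid, then $F_{T,\theta}$ has one value, determined by the sketch, at all solutions of all systems containing it.
\end{lemma}

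\begin{proof}
We show that $\psi_B^T(\theta)=0$ if $B$ is not recorded near $\theta$. The machines of a class with positive quota have capacity at most $2V\le K_1\rho^\theta$. The quotas at levels at least $\theta$ add up to at most $K_1$. So $a_B^T(\theta')\le\min\{\sigma_B(\theta'),K_1\}\le\lambda_B(\theta')$ for $\theta'\ge\theta$, and all positive parts are omitted. The remaining variables belong to groups of $S_T$ with $\mu_g\le K_1<K_2$. They are zero by (C1).
\end{proof}

Cover $[-H,\Lambda+2H]$ by consecutive disjoint \emph{segments} $I_0,\dots,I_q$ of $W$ levels each, with $q\ge1$ as small as possible. The \emph{windows} are the intervals $I_j\cup I_{j+1}$. By \eqref{eq:allow} and the choice of $K_2$, the non-rigid soft functions of a window, including those of type (F1), satisfy $\sum_F1/\alpha_F\le\eps/(3\Gamma_1)$. So Lemma~\ref{lem:solver} applies, with $d=2WHg_0$, to the system on any window or segment once its rigid functions are left out.

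A window is \emph{accepted} if that algorithm returns a solution and the rigid functions of the window are within their budgets at this solution.

\begin{lemma}\label{lem:accept}
If an exact packing exists, then there is a sketch for which all windows are accepted.
\end{lemma}

\begin{proof}
Take the layout $(\mu,z)$ of the packing and the budgets of Lemma~\ref{lem:budgets}. Put $B$ into $E_\theta$ in three cases.
\begin{enumerate}
\item Some group $g$ of level $\theta$ has $z_{B,r,g}>\mu_g/K_2$ for some $r$. The group holds at most $h\mu_g$ large jobs, so there are at most $hK_2$ such cliques per group.
\item The level $\theta$ is sparse and $\Delta_B(\theta)<\sigma_B(\theta)$. Then $B$ has a job of level at least $\theta$ on one of the machines counted by $\sigma(\theta)$. Each of them holds at most $K_1$ such jobs. So there are at most $K_1K_2$ such cliques.
\item The level $\theta$ is dense and $\Delta_B(\theta)<\sigma(\theta)/2$. Then $B$ has such a job on more than $\sigma(\theta)/2-k\ge\sigma(\theta)/4$ of these machines. So there are at most $4K_1$ such cliques.
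\end{enumerate}
Thus $|E_\theta|\le K_3$. Take the fixed values from $z$. Then $z$ satisfies all hard constraints. It also keeps all soft functions within their budgets, since $F_\theta=0$ and $\psi\le\varphi$. Apply Lemma~\ref{lem:solver} to each window, with the restriction of $z$ as a one-element list, and use Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Merging the solutions of consecutive windows}

We cannot simply switch from one solution to another at some level. If many machines are followed by a few faster ones, such a switch may break the constraints for the faster machines. The next lemma changes only as much as the faster machines can compensate for. It may increase a soft function considerably, and Lemma~\ref{lem:merge} removes this loss by averaging.

\begin{lemma}\label{lem:hybrid}
Let $y,y'$ be solutions of the system on a segment, and let $[r_0,r_0+4H)$ lie in this segment. There is a solution $x$ that equals $y$ on the levels below $r_0$, equals $y'$ on the levels from $r_0+4H$ on, and satisfies
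\[
F(x)\le F(y)+F(y')+8h\Gamma_0\omega_F
\]
for every soft function $F$ of the segment.
\end{lemma}

\begin{proof}
Call $[r_0,r_0+4H)$ the \emph{zone}, and call its upper half the \emph{band}. Let $m^*$ count the machines with level in $[r_0+2H,r_0+5H)$. The variables of the band belong to groups of these levels. By (L1), the $\ell_1$-norm of $y'-y$ on the band is at most $2hm^*$.

Apply Lemma~\ref{lem:graver} to $y$ and $y'$ in the system on the zone. On the zone, let $x$ be $y$ plus those pieces that are nonzero somewhere on the band. Define $x$ outside the zone as the statement requires. Then $x=y'$ on the band, and every coordinate of $x$ lies between those of $y$ and $y'$. We have used at most $2hm^*$ pieces, so
\begin{equation}\label{eq:change}
\|x-y\|_1\le2h\Gamma_0m^*\quad\text{on the levels below }r_0+4H.
\end{equation}

Consider a constraint or soft function. If its span ends before $r_0$, then $x=y$ on it. If the span starts at or after $r_0+2H$, then $x=y'$ on it. If it starts in the lower half of the zone, then it lies within the zone. In that case Lemma~\ref{lem:graver} shows that the constraint holds, or that $F_B(x_B)\le\max\{F_B(y_B),F_B(y'_B)\}$ for all $B$. It remains to consider spans that contain both $r_0-1$ and $r_0$.

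Suppose first that $m^*<K_2$. By (C1), every variable of the band is fixed or zero. So $y=y'$ on the band, no piece is used, and $x=y$ on these spans.

Suppose now that $m^*\ge K_2$, and let $\theta'\ge0$ lie in $(r_0-2H,r_0+H)$. The machines counted by $m^*$ are $\theta'$-open and have capacity at most $\rho^{7H}\rho^{\theta'}$. Therefore
\begin{equation}\label{eq:dense}
\sigma(\theta')\ge m^*,\quad\text{and $\theta'$ is dense.}
\end{equation}
So the only hard constraints with the spans in question are the first cases of (C1) and (C2). All their variables are fixed, and hence they hold for $x$.

A soft function with such a span has $r_0-2H<\theta<r_0$. If $\omega_F\ge m^*/4$, then \eqref{eq:change} gives $F(x)\le F(y)+8h\Gamma_0\omega_F$. By \eqref{eq:dense}, this covers type (F1).

Otherwise $F=F_{T,\theta}$, and $a_B^T(\theta')\le\omega_F<m^*/4\le\lambda_B(\theta')$ for all $B$ and all $\theta'\in[\theta,\theta+H]$. If $B$ is recorded near $\theta$, then $\psi_B^T(\theta)$ is constant. If not, all its positive parts are omitted, and it equals $Z_B^{S_T}(\theta,\theta+H)$. This is a sum of variables, so its value at $x$ is at most the sum of its values at $y$ and $y'$. Thus $F(x)\le F(y)+F(y')$.
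\end{proof}

\begin{lemma}\label{lem:merge}
Given a sketch for which all windows are accepted, one can find in polynomial time a layout with $\Phi(T)\le\cp(T)+18\eps V$ for every scale $V$ and every test $T$ of scale $V$.
\end{lemma}

\begin{proof}
Let $y^j$ be the solution found for $I_j\cup I_{j+1}$. Each soft function of this window satisfies $F(y^j)\le b'_F:=(1+\eps)b_F+\alpha_F$. Put $z=y^0$ on $I_0$ and $z=y^{q-1}$ on $I_q$.

Consider an inner segment $I_j$. Divide it into $K_0$ parts of $8H$ levels. Apply Lemma~\ref{lem:hybrid} to $y^{j-1}$ and $y^j$ once for each part, with its middle $4H$ levels as the zone. This shows that there are $K_0$ solutions, all equal to $y^{j-1}$ on the first $2H$ levels of $I_j$ and to $y^j$ on the last $2H$ levels.

A span meets at most one of the zones. So a soft function $F$ of the segment is at most $b'_F$ at all of these solutions but one, and at most $2b'_F+8h\Gamma_0\omega_F$ at that one. Its average is therefore at most
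\[
b''_F:=(1+\eps)b'_F+\eps\omega_F.
\]
Add the values on the first and last $2H$ levels as hard constraints of the system on $I_j$, leave out the rigid functions, and use the budgets $b''_F$. The algorithm of Lemma~\ref{lem:solver} then succeeds. We take its output as $z$ on $I_j$. The rigid functions stay within their original budgets by Lemma~\ref{lem:rigid}.

On a span that meets both $I_j$ and $I_{j+1}$ we have $z=y^j$. Hence $z$ satisfies all hard constraints of the sketch, and every soft function satisfies
\begin{equation}\label{eq:final}
F(z)\le(1+\eps)b''_F+\alpha_F\le(1+4\eps)b_F+3\alpha_F+2\eps\omega_F.
\end{equation}
For dense $\theta$ this gives $F_\theta(z)\le\sigma(\theta)/4$. Together with (C2), we obtain $\Delta_B(\theta)\ge\lambda_B(\theta)$ whenever $B\notin E_\theta$, and (L4) holds for all cliques. Condition (L3) follows from (C1) and $K_2\ge H$. So $(\mu,z)$ is a layout.

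The bound on $\Delta_B$ also shows that every summand omitted in (F2) is zero. Thus $\Phi(T)=\sum_{\theta\in\Theta_T}w_\theta F_{T,\theta}(z)$. A unit of quota at level $t$ contributes at most $\rho^{t-H}$ to $\sum_\theta w_\theta\omega_{F_{T,\theta}}$, so this sum is at most $\eps\cp(T)\le2\eps V$. Now \eqref{eq:final}, admissibility and \eqref{eq:allow} give
\[
\Phi(T)\le\cp(T)+2\eps V+4\eps\cdot3V+3\eps V+4\eps^2V\le\cp(T)+18\eps V.\qedhere
\]
\end{proof}

\subsection{The algorithm and its running time}

We store a sketch level by level. The \emph{record} of level $\theta$ contains the numbers $\mu_g$ for the groups of level $\theta$, the set $E_\theta$, and the fixed variables of level $\theta$ with their values. For each test $T$ with $\theta\in\Theta_T$, it also contains $b_{T,\theta}$ and the running total of $T$ up to $\theta$. Records outside $[0,\Lambda]$ are empty.

A sequence of records describes a sketch exactly when it passes the following checks:
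\begin{itemize}
\item the numbers $\mu_g$ of each class add up to its size;
\item the lists of fixed variables agree with the sets $E_\theta$;
\item each budget has the required form;
\item each running total is the previous one, initially $0$, plus $w_\theta b_{T,\theta}$, and is at most $\cp(T)+2\eps V$.
\end{itemize}
Each check involves at most $4H$ consecutive levels. A \emph{local sketch} of a window is a sequence of records for the levels within distance $2H$ of the window that passes all checks confined to these levels. It determines the system on the window.

\begin{algorithm}[htb]
\caption{The packing algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Round the instance and list the tests.
\FORALL{windows $I_j\cup I_{j+1}$}
\STATE Let $\mathcal S_j$ be the set of its local sketches for which it is accepted.
\ENDFOR
\STATE Draw an arc from a member of $\mathcal S_j$ to a member of $\mathcal S_{j+1}$ if they agree on their common levels.
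\IF{there is no path from $\mathcal S_0$ to $\mathcal S_{q-1}$}
\RETURN \texttt{NO}
\ENDIF
\STATE Read a sketch from such a path and compute a layout by Lemma~\ref{lem:merge}.
\RETURN the packing given by Lemma~\ref{lem:complete}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pack}
Fix $k\ge0$ and $\delta>0$. There is a deterministic polynomial time algorithm for the packing problem with at most $k$ non-ordinary machines that either returns a packing with loads at most $(1+\delta)c_i$, or correctly reports that there is no exact packing.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with $\eps\le\delta/54$. Its paths correspond to the sketches for which all windows are accepted. By Lemma~\ref{lem:accept}, the answer \texttt{NO} is correct. Otherwise Lemmas~\ref{lem:merge}, \ref{lem:tests} and~\ref{lem:complete} give a packing within a factor $1+50\eps$ of the rounded capacities. Undoing the rounding raises this factor to at most $\rho^2(1+50\eps)\le1+54\eps$.

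For one record there are $(m+1)^{O(1)}$ choices of $\mu$. There are $n^{O(1)}$ choices of $E_\theta$ and of the $O(1)$ fixed variables with their values. By Lemma~\ref{lem:budgets}, there are $n^{O(1)}$ choices of budgets and running totals. A local sketch has $O(1)$ records, so all local sketches can be listed in polynomial time. There are $O(\Lambda+1)$ windows, and $\|v\|_1\le hm$ in every call to Lemma~\ref{lem:solver}. Hence the total running time is polynomial.
\end{proof}

\section{Bounded number of cut-vertices}\label{sec:cut}

As in \cite{fpst}, we try all placements of the few shared jobs.

\begin{theorem}\label{thm:main}
For every fixed $k$ there is a deterministic PTAS for $Q|\tc(G)\le k|\cmax$. In particular, there is one for $Q|G=\block,\cut(G)\le k|\cmax$ and for $Q|G=\cliques|\cmax$.
\end{theorem}

\begin{proof}
Find a twin cover $X$ with $|X|\le k$ by enumeration, and fix a rational $\delta>0$. If a schedule exists, the optimal makespan lies between $1/s_{\max}$ and $\sum_jp_j$, where $s_{\max}$ is the highest speed. Try all values $C=(1+\delta)^l/s_{\max}$, $l=0,1,\dots$, up to the first one exceeding $\sum_jp_j$. For each, try all assignments of $X$ that put adjacent jobs on different machines. There are at most $m^k$ of them.

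Let $c_i$ be $Cs_i$ minus the load that $X$ puts on machine $i$, and skip the assignment if some $c_i$ is negative. The cliques are the components $B$ of $G-X$. Let $M(B)$ consist of the machines that hold no vertex of $X$ adjacent to $B$. At most $k$ machines are not ordinary. The jobs of $B$ have the same neighbors in $X$, so the packings are precisely the extensions of the assignment to a schedule.

Apply Theorem~\ref{thm:pack} in each trial and return the best schedule found. A successful trial gives makespan at most $(1+\delta)C$. Consider the trial with the least $C$ that is not below the optimum, and with $X$ assigned as in an optimal schedule. It has an exact packing, so it succeeds. The ratio is therefore at most $(1+\delta)^2$. If no trial succeeds, no schedule exists.
\end{proof}

The problem is strongly NP-hard for two cliques \cite{ps}, so the scheme cannot be made fully polynomial unless $\mathrm P=\mathrm{NP}$.

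The link with numerical matching noted in \cite{fpst} now gives a result in which the dimension is part of the input.

\begin{corollary}
Fix $\delta>0$. Given $d$ lists of $m$ positive integers and targets $c_1,\dots,c_m$, consider the partitions into $m$ tuples that take one entry from each list. In time polynomial in the input length, one can either find a partition whose $i$-th tuple has sum at most $(1+\delta)c_i$ for all $i$, or establish that no partition has all sums at most their targets.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pack} with $k=0$, the lists as cliques and the targets as capacities.
\end{proof}

\section{Open problems}

The exponent of our running time is driven by the two uses of Lemma~\ref{lem:graver}. Can it be made polynomial in $1/\eps$ for $Q|G=\cliques|\cmax$? It is also natural to ask for a PTAS when deleting $k$ jobs leaves disjoint cliques, but the jobs of one clique may have different neighbors among the deleted ones. Lemma~\ref{lem:greedy} does not apply in that case. Finally, we do not know whether the method extends to other criteria, such as norms of the vector of machine completion times.

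\end{document}
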